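# Partial Reset Controller Synthesis for Linear Hybrid Systems with Hyperplane Guards: A Sharp Rank Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physical reset controller can change only some state variables, and only when the state lies on a guard. We ask when such a controller can bring a hybrid system from a guard to the origin. Our systems are strongly connected hybrid automata with linear flows, hyperplane guards through the origin and invertible linear updates. The controller selects among the enabled jumps and adds any vector from a prescribed subspace. The answer is governed by the *reset rank*, the least number of resettable directions that a neighbouring guard can distinguish. At rank at least three, the steerable states form a subspace that is computable in polynomial time, whatever the eigenvalues of the flows. At rank two, it is undecidable whether a given polyhedron contains a steerable state. For one mode with one guard and no update, rank two suffices, and the criterion is Kalman's rank condition. At rank one this case is at least as hard as the continuous Skolem problem. We also obtain a linearization test for local safety with liveness in single-guard polynomial systems with an observable linearization and at least two resettable directions.

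## 1 Introduction

A hybrid system (HS) alternates between continuous flows and discrete jumps. To make it correct by construction, a designer can act on its vector fields, its guards or its reset maps. The third option, reset controller synthesis, is studied in [1], with spacecraft rendezvous by impulsive thrust as a guiding application. There a reset may send the state to any point of the next mode. Every jump can then erase the past, and synthesis splits into reach-avoid and invariance problems for single modes.

A thruster, however, changes the velocity and leaves the position as it is. Likewise, a reset integrator changes the state of a controller but not that of the plant. Such a *partial* reset moves the state in only a few directions, and it is available only on a guard. Visits to the guard depend transcendentally on earlier resets, so the problem is nonlinear even when all its data are linear. For continuous inputs, the existence of a controller is settled by Kalman's rank condition. We look for its counterpart for resets, which cannot be the rank condition alone.

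**Example 1 (A Motivating Example).** Consider $y''''=-4y$, with state $(y,y',y'',y''')$ and guard $y=0$. Suppose that only $y'''$ can be reset. Kalman's condition holds, so impulses at freely chosen times could bring any state to rest. Impulses on the guard cannot. The function
$$Q=y'y''-yy'''$$
has derivative $(y'')^2+4y^2\ge0$ and is unchanged by a reset at $y=0$. A trajectory that starts with $Q>0$ therefore stays away from the origin under every reset controller. If $y''$ can be reset too, two resets bring every state to the origin (Sect. 5.1).

Informally, one direction is used up in returning to a guard, and only the others are left for steering. We determine how many directions guarantee that no nonlinear obstruction remains. The relevant count is the reset rank $r$ of Definition 3. Our main contributions are as follows.

1. For strongly connected linear automata with $r\ge3$ and controller-selected jumps (Definition 1), linear invariants are complete. They give exactly the guard states that can be steered to the origin, and are computable in polynomial time (Theorem 1).
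2. For one mode with one guard, no update and $r\ge2$, resets on the guard connect the same pairs of guard states as arbitrary inputs in the same directions, for almost every transfer time (Theorem 2). This gives a local test for polynomial systems with an observable linearization (Theorem 3).
3. Neither threshold can be lowered (Theorems 4 and 5).

For the problem of deciding whether a polyhedron on a guard contains a state that can be steered to the origin, the picture is this.

| | $r\ge1$ | $r\ge2$ | $r\ge3$ |
|---|---|---|---|
| Single-guard automata | continuous-Skolem-hard | polynomial time | polynomial time |
| All automata of Definition 1 | undecidable | undecidable | polynomial time |

*Resets that take time.* In Theorems 1 and 2 almost every choice of times between jumps works, so any minimum dwell time can be respected. In the single-guard case, an input $u$ applied for a time $\delta$ after a guard visit has the same later effect as the reset $\int_0^\delta e^{-As}u(s)\,ds$. Steering to the origin by finite burns, with profiles from a fixed linear space, is thus covered too.

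### 1.1 Related Work

Rank conditions are known when jump times do not depend on the state. They cover impulsive systems [2], systems with periodic jumps [3], and switched linear systems [4]. Among works on state-triggered actuation, the closest we know is that on juggling systems [5], which describes accessibility by nonlinear constrained equations. In [6] the jumps are state-triggered, but the reset map is fixed and the control is a continuous input. Reset control in the tradition of Clegg [7] mainly concerns the stability and performance of particular classes of reset laws [8, 9]. We know of no earlier rank characterization for controlled resets that are confined to a guard.

In verification, standard decidable classes with linear flows restrict the eigenvalues [10] or assume resets that forget the whole state [11]. Without such restrictions one meets the continuous Skolem problem, which to our knowledge is not known to be decidable [12]. Strongest affine invariants of programs go back to Karr [13]. Strongest algebraic invariants are computable for unguarded linear hybrid automata, but not once equality guards are allowed [14]. Theorem 1 gives a class with equality guards, arbitrary eigenvalues and retained state in which the states reachable from the origin at jumps can be computed exactly.

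We use three known ideas. Choosing a schedule of maximal dimension is familiar from switched systems [4]. Lemma 3 uses the classical description of cliques in Grassmann graphs [15]. Theorem 4 encodes Post's correspondence problem arithmetically, as in [16].

Sect. 2 defines the model and states three structural lemmas. Sect. 3 gives the synthesis results, and Sect. 4 shows that they are sharp. Sect. 5 treats two examples and Sect. 6 concludes. The proofs are in the appendix.

## 2 Preliminaries

For a matrix $A$ and a subspace $L\subseteq\mathbb R^n$, let $\langle A\mid L\rangle=L+AL+\dots+A^{n-1}L$. This is also the sum of the spaces $e^{At}L$, $t\in\mathbb R$. The pair $(A,L)$ is *stabilizable* if the map induced by $A$ on $\mathbb R^n/\langle A\mid L\rangle$ has only eigenvalues of negative real part. For a row vector $c$, the pair $(A,c)$ is *observable* if $c,cA,\dots,cA^{n-1}$ are independent.

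### 2.1 Hybrid automata with partial resets

**Definition 1 (Partial Reset Automaton).** A partial reset automaton is a finite strongly connected directed graph with a nonempty edge set $\mathcal E$, where loops and parallel edges are allowed. Each mode $q$ has a vector field $\dot x=A_qx$ on $\mathbb R^n$. Each edge $e$ has

- a *guard* $H_e=\ker c_e$, where $c_e$ is a nonzero row vector;
- a subspace $B_e\subseteq\mathbb R^n$ of *admissible resets*;
- an invertible *update* matrix $R_e$.

A jump along $e$ is enabled at $x\in H_e$. If the controller takes it, it picks $z\in x+B_e$, and the next mode starts at $R_ez$.

We write $A_e$ for the matrix of the mode that $e$ enters, and $e\to f$ if $f$ leaves that mode. We put
$$T_e(t)=e^{A_et}R_e,\qquad B_e^0=B_e\cap H_e .$$
A *single-guard automaton* $(A,c,B)$ has one mode, one edge and the identity as its update.

A *schedule* of length $N\ge0$ is a sequence $w=(e_0,\tau_0,e_1,\dots,\tau_{N-1},e_N)$ with $e_i\to e_{i+1}$ and durations $\tau_i\ge0$. A *run* following $w$ consists of points
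$$x_i\in H_{e_i},\qquad z_i\in x_i+B_{e_i},\qquad x_{i+1}=T_{e_i}(\tau_i)z_i,\tag{1}$$
together with the flows between them. We say that it *steers* $x_0$ at $e_0$ to $z_N$ at $e_N$. Let $\mathtt{Null}_e$ be the set of states at $e$ that some run steers to $0$.

### 2.2 Problem formulation

Besides these automata we consider *single-guard polynomial systems* $(F,h,B)$. The flow is $\dot x=F(x)$ and the guard is $h(x)=0$, where $F,h$ are polynomial and vanish at $0$. A *reset map* assigns to each guard state $x$ a point of $x+B$. Here the controller has no memory and no choice of jumps. The map is applied once at time $0$ if the state is on the guard, and once at each later visit.

**Definition 2 (Partial Reset Controller Synthesis).**

- **Problem I (exact steering).** Given a partial reset automaton with rational data, an edge $e$ and a rational polyhedron $\mathtt{Init}\subseteq H_e$, decide whether $\mathtt{Init}^r=\mathtt{Init}\cap\mathtt{Null}_e$ is nonempty.
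- **Problem II (local safety with liveness).** This problem is *solvable* for $(F,h,B)$ if for each neighbourhood $\mathcal S$ of $0$ there is a neighbourhood $\mathtt{Init}^r$ of $0$ with the following property. For each neighbourhood $\mathtt{TR}$ of $0$, some reset map makes every trajectory from $\mathtt{Init}^r$ reach $\mathtt{TR}$ after finitely many jumps, staying in $\mathcal S$ until then.

Problem I starts on a guard because no controller has any influence before the first visit.

### 2.3 Reset rank and transfer relations

**Definition 3 (Reset Rank).** For $e\to f$, the *forward rank* is the dimension of the function space
$$\{t\mapsto c_fT_e(t)b : b\in B_e\}.$$
If $B_e\subseteq H_e$, the pair also has a *backward rank*, the dimension of
$$\{t\mapsto c_eT_e(t)^{-1}b : b\in B_f^0\}.$$
The reset rank $r$ is the least of all these numbers.

These functions are determined by their derivatives of order less than $n$ at $0$, so $r$ is computable in polynomial time. For a single-guard automaton, $r$ is the rank of the observability matrix of $(A,c)$ restricted to $B$. It equals $\dim B$ if $(A,c)$ is observable.

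Call $\tau>0$ *regular* for $e\to f$ if $c_fT_e(\tau)B_e\ne0$ and, when $B_e\subseteq H_e$, also $c_eT_e(\tau)^{-1}B_f^0\neq0$. If $r\ge1$, analyticity shows that all positive durations outside a discrete set are regular. A schedule is regular if all its durations are.

For a schedule $w$ from $e$ to $f$, the *transfer relation* $\rho_w$ consists of the pairs $(x,z)\in H_e\times H_f$ such that some run following $w$ steers $x$ to $z$. It is a linear subspace. Put
$$K(w)=\rho_w^{-1}(0),\qquad I(w)=\rho_w(0),\qquad k(w)=\dim I(w).$$
If $w'$ starts with the last edge of $w$, then $ww'$ denotes the schedule in which they share that edge.

**Lemma 1.** *For regular $w,w'$, the relation $\rho_w$ is total and onto, $\dim K(w)=k(w)$, and*
$$\rho_{ww'}=\rho_{w'}\circ\rho_w,\qquad k(ww')=\dim\big(I(w)+K(w')\big).\tag{2}$$

The spaces $I(w)$ and $K(w)$ generally move with the durations. They stop moving once their dimension is maximal.

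**Lemma 2.** *Let $r\ge1$, and let $k$ be the maximum of $k(w)$ over regular schedules. There are $k$-dimensional subspaces $W_e$, with $B_e^0\subseteq W_e\subseteq H_e$, such that:*

1. *every regular schedule $w$ from $e$ to $f$ has $\rho_w(W_e)=W_f$, and has $W_e\times W_f\subseteq\rho_w$ if $k(w)=k$;*
2. *on a fixed path of edges, $k(w)$ attains its maximum over regular durations almost everywhere;*
3. *any two edges are joined by a regular schedule $w$ of length at most $n^2|\mathcal E|$ with $k(w)=k$.*

So far $W_e$ describes only what fixed regular schedules can do. A controller might do better by adapting the durations to the state or by using irregular ones. The next lemma excludes this, and it is where the thresholds arise.

**Lemma 3.** *Suppose that $r\ge3$, or that the automaton is single-guard and $r\ge2$. Then $V_e=\langle A_e\mid R_e(W_e+B_e)\rangle$ has dimension $k+1$, and for $e\to f$,*
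$$V_e\cap H_f=W_f,\qquad V_e\cap R_e(H_e+B_e)=R_e(W_e+B_e).\tag{3}$$

## 3 Partial Reset Controller Synthesis

### 3.1 Exact steering in general automata

A *linear invariant* is a family of subspaces $(V_e)$ such that
$$R_eB_e\subseteq V_e,\qquad A_eV_e\subseteq V_e,\qquad R_f(V_e\cap H_f)\subseteq V_f\quad\text{for } e\to f.\tag{4}$$
Algorithm 1 computes the least one.

> **Algorithm 1.** Maximal initial set.
>
> **Require:** an instance of Problem I with initial edge $e_0$, where $r\ge3$.
>
> 1. For each $e\to f$, choose $v_{ef}\in\langle A_e\mid R_eB_e\rangle$ with $c_fv_{ef}=1$. Put $\pi_{ef}x=x-(c_fx)v_{ef}$.
> 2. For each $e$, let $\Gamma_e$ be a basis of $R_eB_e$.
> 3. While possible, take $x\in\Gamma_e$ and add $A_ex$ to $\Gamma_e$, or $R_f\pi_{ef}x$ to $\Gamma_f$, provided this enlarges the span.
> 4. Put $V_e=\operatorname{span}\Gamma_e$. Return $\mathtt{Init}\cap V_g$ for any $g\to e_0$.

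**Theorem 1 (Correctness).** *Consider a partial reset automaton with $r\ge3$, and let $(V_e)$ be its least linear invariant. All $V_e$ have the same dimension, and $W_f=V_e\cap H_f$ does not depend on the choice of $e\to f$.*

- ***Soundness.*** *Any edges $e,f$ are joined by a path of length at most $n^2|\mathcal E|$ with the following property. For almost every choice of durations there is a constant $C$ such that each $x\in W_e$ can be steered along it to each $z\in W_f+B_f$, within the ball of radius $C(|x|+|z|)$.*
- ***Completeness.*** *On every run, either $x_i\in W_{e_i}$ for all $i$ or for none.*

*Hence $\mathtt{Null}_e=W_e$, and the set of points at $f$ to which $0$ can be steered is $W_f+B_f$. For rational data, Algorithm 1 returns $\mathtt{Init}^r$, and Problem I is decidable in polynomial time.*

In particular, all sufficiently small states of $W_e$ can be steered to $0$ inside any given safe neighbourhood of $0$. Once a suitable schedule is fixed, the resets are obtained from the linear equations (1).

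**Corollary 1.** *Let $r\ge3$. All guard states can be steered to $0$ if and only if $V_e=\mathbb R^n$ for some $e$. In that case every guard state can be steered to every guard state, and this remains true when arbitrary constants are added to the vector fields, the guard equations and the updates.*

### 3.2 Exact steering with a single guard

For $\dot x=Ax+u$ with arbitrary inputs $u(t)\in B$, the set reachable from $x$ at time $\Theta>0$ is $e^{A\Theta}x+\langle A\mid B\rangle$. A reset on the guard $H$ necessarily ends in $H+B$. At rank two this is the only loss.

**Theorem 2.** *Let $(A,c,B)$ be a single-guard automaton with $r\ge2$, and let $N\ge n-1-\dim(B\cap H)$. For almost all durations $\tau_0,\dots,\tau_{N-1}$, with sum $\Theta$, and for every $x\in H$, the set of points to which $x$ can be steered with these durations is*
$$\big(e^{A\Theta}x+\langle A\mid B\rangle\big)\cap(H+B).$$
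*The conclusions of Theorem 1 and Corollary 1 hold with $V=\langle A\mid B\rangle$. Thus all guard states can be steered to $0$ if and only if Kalman's condition $\langle A\mid B\rangle=\mathbb R^n$ holds, and then $n-\dim(B\cap H)$ resets suffice.*

### 3.3 Safety together with liveness for polynomial systems

In Problem II a trajectory may start off the guard and never meet it. A condition on the real eigenvalues deals with such trajectories.

**Theorem 3.** *Let $(F,h,B)$ be a single-guard polynomial system, with $A=DF(0)$ and $c=Dh(0)$. Assume that $(A,c)$ is observable and $\dim B\ge2$. Then Problem II is solvable if*

1. *$(A,B)$ is stabilizable, and*
2. *$A$ has no eigenvalue in $[0,\infty)$.*

*If $F$ and $h$ are linear, these two conditions are also necessary.*

The reset map that we construct uses the exact model and need not be continuous.

## 4 Sharpness of the Thresholds

**Theorem 4.** *Problem I is undecidable for partial reset automata of reset rank two. This holds in dimension seven, with one mode, a nilpotent flow, and loops that share their guard and their two-dimensional reset space.*

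For a single guard, Example 1 shows that Theorems 2 and 3 fail at rank one. The failure goes beyond the particular criteria. The *continuous Skolem problem* asks, for rational $A,b,c$, whether $ce^{At}b=0$ for some $t\ge0$.

**Theorem 5.**

1. *The continuous Skolem problem is Turing reducible to Problem I for single-guard automata of reset rank one.*
2. *Among planar linear systems $(A,c,\mathbb Rb)$ that are controllable, observable and without real eigenvalues, those for which Problem II is solvable do not form a semi-algebraic set.*

So no finite combination of polynomial inequalities in the coefficients can replace the test of Theorem 3 when only one direction can be reset.

## 5 Case Study

### 5.1 The motivating example

Allow resets of $y''$ and $y'''$ in Example 1. Then $r=2$, and Theorem 2 predicts that two resets suffice. The solution
$$y(t)=v\,\frac{\sinh(\pi-t)\sin t}{\sinh\pi}$$
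has $y(0)=0$, $y'(0)=v$ and $y(\pi)=y'(\pi)=0$. For $v\ne0$ it has no zero in between. Its initial values give the linear reset map
$$(0,v,y'',y''')\mapsto(0,\ v,\ -2v\coth\pi,\ 2v).$$
After one application the trajectory returns to the guard with $y'=0$, and the second application sends it to the origin. Every trajectory meets the guard, since the eigenvalues $\pm1\pm i$ make every nonzero solution oscillate.

### 5.2 Clohessy–Wiltshire–Hill equations

We take the relative orbital motion used in [1], with unit mean motion and no constant thrust, and add the cross-track axis:
$$\dot x_1=x_2,\quad \dot x_2=3x_1+2x_4,\quad \dot x_3=x_4,\quad \dot x_4=-2x_2,\quad \dot x_5=x_6,\quad \dot x_6=-x_5 .$$
Suppose that there is no radial thruster, so only $x_4$ and $x_6$ can be reset. Kalman's condition holds. Burns are permitted only on the plane $\alpha x_1+\beta x_3+\gamma x_5=0$. The two functions in Definition 3 are
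$$2\alpha(1-\cos t)+\beta(4\sin t-3t)\qquad\text{and}\qquad\gamma\sin t .$$
Thus $r=2$ exactly when $\gamma\ne0$ and $(\alpha,\beta)\ne0$. In that case four burns achieve rendezvous from any state on the plane.

For the plane $x_1=0$ the rank is one. The quantity $x_2^2+x_1^2-4x_1(x_4+2x_1)$ is then preserved by the flow and by every permitted burn. Rendezvous from a state on this plane with $x_2\ne0$ is impossible, although an arbitrarily small cross-track tilt of the plane makes it possible.

## 6 Conclusion

For the linear automata of Definition 1, steering from a guard to the origin reduces to linear algebra at reset rank three, and at rank two for a single guard. Both thresholds are exact. Our results assume resets of unrestricted size and address safety only near the origin. In general automata they also assume that the controller selects the jumps. Bounded resets, general safe sets, jumps selected by an environment, and robustness to model error remain to be studied.

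## A Proof of Lemma 1

Two resets at the same jump add up to one admissible reset. This gives $\rho_{ww'}=\rho_{w'}\circ\rho_w$. It therefore suffices to prove that $\rho_w$ is total and onto for $w=(e,\tau,f)$, the case of length zero being trivial.

Given $x\in H_e$, regularity provides $b\in B_e$ with $c_fT_e(\tau)(x+b)=0$. So $\rho_w$ is total. Given $z\in H_f$, we need $b'\in B_f^0$ with $T_e(\tau)^{-1}(z-b')\in H_e+B_e$. If $B_e\not\subseteq H_e$, this space is $\mathbb R^n$. Otherwise it is $H_e$, and regularity provides $b'$. So $\rho_w$ is onto.

A total and onto linear relation induces an isomorphism $H_e/K(w)\to H_f/I(w)$. Both guards have dimension $n-1$, so $\dim K(w)=\dim I(w)$. It follows that $\dim\rho_{w'}(U)=\dim(U+K(w'))$ for every subspace $U$. Take $U=I(w)$. ∎

## B Proof of Lemma 2

*Part 1.* Call a regular schedule *maximal* if $k(w)=k$. By (2), a regular extension of a maximal schedule, at either end, is maximal. By strong connectivity, for each $e$ there is a maximal $u$ ending at $e$ and a maximal $u'$ starting at $e$.

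For any such pair, $I(u)$ and $K(u')$ have dimension $k$, and by (2) so does their sum. Hence $I(u)=K(u')$. Since $u$ and $u'$ can be varied separately, this space depends only on $e$. Call it $W_e$. It contains $B_e^0$, as $I(u)$ does.

If $w$ is regular from $e$ to $f$, then $uw$ is maximal, so $\rho_w(W_e)=I(uw)=W_f$. If $w$ is itself maximal, linearity gives $W_e\times W_f=K(w)\times I(w)\subseteq\rho_w$.

*Part 2.* Fix the path. Put $x_0=0$ and $x_{i+1}=T_{e_i}(\tau_i)(x_i+b_i)$, and consider the linear map
$$M(\tau):(b_0,\dots,b_N)\mapsto(c_{e_1}x_1,\dots,c_{e_N}x_N,\ x_N+b_N)$$
on $B_{e_0}\times\dots\times B_{e_{N-1}}\times B^0_{e_N}$. For regular durations, the first $N$ outputs can be prescribed arbitrarily, one after another. When they all vanish, the last output ranges over $I(w)$. Thus $\operatorname{rank}M(\tau)=N+k(w)$. The minors of $M(\tau)$ are analytic in $\tau$, so its rank is maximal almost everywhere. Almost all durations are also regular.

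*Part 3.* Let $K_e^j$ be the sum of the spaces $K(w)$ over regular schedules of length at most $j$ that start at $e$. Preimages under an onto linear relation preserve sums of subspaces. Therefore
$$K_e^{j+1}=\sum_{s=(e,\tau,f)\text{ regular}}\rho_s^{-1}(K_f^j).$$
The family $(K_e^j)_e$ increases with $j$, and it is constant from the first step at which it does not change. Counting dimensions shows that it is constant from $j=(n-1)|\mathcal E|$ on. For this $j$ we have $W_e\subseteq K_e^j$ for all $e$.

Start with the schedule $w$ of length zero at the first given edge. Suppose that $k(w)<k$ and that $w$ ends at $g$. Then $W_g\not\subseteq I(w)$, so some regular $w'$ of length at most $(n-1)|\mathcal E|$ has $K(w')\not\subseteq I(w)$. By (2), $k(ww')>k(w)$.

At most $n-1$ such extensions give a maximal schedule, and at most $|\mathcal E|$ further steps reach the second given edge. The total length is at most $((n-1)^2+1)|\mathcal E|\le n^2|\mathcal E|$. ∎

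## C Proof of Lemma 3

Fix $e\to f$. Write $A=A_e$, $L=R_e(W_e+B_e)$, $L_t=e^{At}L$ and $V=V_e=\sum_tL_t$. Since $B_e^0\subseteq W_e$, we have $(W_e+B_e)\cap H_e=W_e$. Lemma 2 gives
$$L_\tau\cap H_f\subseteq W_f\quad\text{for regular }\tau.\tag{5}$$
Since $R_eB_e\subseteq L$, the definition of the forward rank gives, for subspaces $J\subseteq L$,
$$c_fe^{At}J=0\text{ for all }t\quad\Longrightarrow\quad\dim L-\dim J\ge r.\tag{6}$$
In particular $V\not\subseteq H_f$.

**Case 1: $B_e\not\subseteq H_e$.** Here $\dim L=k+1$, so (5) is an equality by dimension. Thus $e^{-A\tau}W_f\subseteq L$ for regular $\tau$, and by analyticity for all real $\tau$. Hence
$$W_f\subseteq\langle A\mid W_f\rangle\subseteq L.$$
If $W_f$ were $A$-invariant, (6) with $J=W_f$ would give $r\le1$. So $\langle A\mid W_f\rangle=L$, and $V=L$. Both identities in (3) follow.

**Case 2: $B_e\subseteq H_e$.** Here $\dim L=k$ and $L\subseteq R_eH_e$. Call two $k$-dimensional spaces *adjacent* if their intersection has dimension at least $k-1$.

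By (5), the map $L\to\mathbb R^n/W_f$ induced by $e^{A\tau}$ has rank at most one for regular $\tau$. Its $2\times2$ minors are analytic. Hence $L_t$ is adjacent to $W_f$ for every real $t$.

*Step 1: the spaces $L_t$ are pairwise adjacent.* It suffices to compare $L$ with $L_\sigma$. In the single-guard case $L=W_f$, so this has just been shown.

Otherwise $r\ge3$. Suppose that $J=L\cap L_\sigma$ has dimension at most $k-2$. For each $t$, the space $M_t=e^{-At}W_f$ is adjacent to both $L$ and $L_\sigma$. Its intersections with them have codimension at most one in $M_t$, so $\dim(J\cap M_t)\ge k-2$. Therefore $\dim J=k-2$ and $J\subseteq M_t$ for every $t$. Now (6) gives $r\le2$, a contradiction.

*Step 2: $\dim V\le k+1$.* Pairwise adjacent spaces either all contain a common space of dimension $k-1$, or all lie in a common space of dimension $k+1$. We recall why. If the members are not all equal, take two distinct ones, with intersection $J_0$ and sum $V_0$. A member that does not contain $J_0$ meets these two in distinct hyperplanes of itself, so it lies in $V_0$. Thus a member outside $V_0$ meets $V_0$ exactly in $J_0$, and it cannot be adjacent to a member that does not contain $J_0$.

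In the second alternative we are done. In the first, $J=\bigcap_tL_t$ is $A$-invariant and has dimension at least $k-1$. By (6), $J\not\subseteq W_f$. As $L_t\cap W_f$ has codimension at most one in $L_t$, we get
$$L_t=J+(L_t\cap W_f)\subseteq J+W_f\subseteq L+W_f$$
for all $t$. The last space has dimension at most $k+1$.

*Step 3: $\dim V=k+1$.* Otherwise $L$ is $A$-invariant. Then $c_eT_e(t)^{-1}$ vanishes on $L$ for all $t$. But $B_f^0\subseteq W_f$, and $L\cap W_f$ has codimension at most one in $W_f$. The backward rank would be at most one.

*Step 4: the identities (3).* Suppose that $W_f\not\subseteq V$. Then $V\cap W_f$ has dimension at most $k-1$ and contains every $L_t\cap W_f$, so it equals each of them. The invariant space $J=\bigcap_tL_t$ therefore contains $V\cap W_f$. By Step 3, $\dim J\le k-1$. So $J=V\cap W_f\subseteq H_f$ has codimension one in $L$, contrary to (6). Hence $W_f\subseteq V$, and $V\cap H_f=W_f$ by dimension.

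Finally, $V$ contains $e^{-At}B_f^0$ for all $t$. The backward rank is positive, so $V\not\subseteq R_eH_e$. Thus $V\cap R_eH_e$ has dimension $k$ and equals $L$. ∎

## D Proof of Theorem 1 and Corollary 1

Take $W_e$ and $V_e$ from Lemmas 2 and 3.

*Soundness.* Lemma 2 gives a path on which almost every schedule is regular and satisfies $W_e\times W_f\subseteq\rho_w$. Any vector of $B_f$ can be added to the last reset. Choose runs for a basis of $W_e\times(W_f+B_f)$ and extend linearly. The whole trajectory then depends linearly on $(x,z)$, which gives the constant $C$.

*Completeness.* Consider one step of any run, from $e$ to $f$. Using (3) and the invariance of $V_e$ under the invertible flow, we obtain
$$x_i\in W_e\iff z_i\in W_e+B_e\iff R_ez_i\in V_e\iff x_{i+1}\in V_e\iff x_{i+1}\in W_f.$$
No regularity is needed here. Together with soundness, this gives the two stated descriptions of steerable and reachable points.

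*Least invariant.* By (3), the family $(V_e)$ satisfies (4). Let $(V'_e)$ also satisfy (4). By induction, $R_{e_i}z_i\in V'_{e_i}$ along every run with $x_0=0$. Soundness then gives $R_f(W_f+B_f)\subseteq V_f'$, and hence $V_f\subseteq V'_f$.

*The algorithm.* A subspace $V'_e$ that satisfies the first two conditions of (4) contains $v_{ef}$, so $V'_e\cap H_f=\pi_{ef}V'_e$. Algorithm 1 therefore computes the least solution of (4).

One can take for $v_{ef}$ a multiple of some $A_e^jR_eb$, with $j<n$ and $b$ a basis vector of $B_e$. At most $n|\mathcal E|$ vectors are added. Each arises from an initial vector by at most $n|\mathcal E|$ multiplications by fixed rational matrices, so its bit size is polynomial. Nonemptiness of the output is a linear programming problem.

*The corollary.* Since $\dim V_e=\dim W_e+1$, we have $W_e=H_e$ exactly when $V_e=\mathbb R^n$. Assume this, add constants to the data, and fix a regular schedule as in the soundness statement. Regularity still gives a run from any guard state. Adding to it a run of the linear automaton that starts at $0$ gives another run. By soundness, this moves its endpoint by any desired vector of $H_f$. ∎

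## E Proof of Theorem 2

Lemma 3 applies, so Appendix D applies unchanged. The least solution of (4) is $V=\langle A\mid B\rangle$, and $W=V\cap H$.

Let $k_j$ be the maximum of $k(w)$ over regular schedules of length $j$. This sequence is nondecreasing, and $k_0=\dim(B\cap H)$. Suppose that $k_{j+1}=k_j$. By Lemma 2, we can choose regular $\tau_1,\dots,\tau_{j+2}$ such that every consecutive block attains the maximum for its length. The inclusion
$$I(\tau_2,\dots,\tau_{j+1})\subseteq I(\tau_1,\dots,\tau_{j+1})$$
is then an equality. Applying the transfer relation for $\tau_{j+2}$ gives $k_{j+1}=k_{j+2}$. So $k_j$ increases strictly until it reaches $k\le n-1$. Hence $k_N=k$, and almost every schedule of length $N$ is regular with $I(w)=W$.

Every endpoint of a run from $x$ lies in $e^{A\Theta}x+V$ and in $H+B$. By Lemma 1, some endpoint $z$ lies in $H$. By linearity, all points of $z+W+B$ are endpoints. Since $B\subseteq V$, we have $W+B=V\cap(H+B)$. So $z+W+B$ is the stated set. ∎

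## F Proof of Theorem 3

*Necessity.* Let $F$ and $h$ be linear. Suppose that $Av=\lambda v$ with $\lambda\ge0$ and $v\ne0$. Then $cv\ne0$ by observability, so a trajectory from a nonzero multiple of $v$ never meets the guard and never comes closer to $0$.

If $(A,B)$ is not stabilizable, there is a complex row vector $\ell\ne0$ with $\ell B=0$ and $\ell A=\lambda\ell$, where $\operatorname{Re}\lambda\ge0$. Then $|\ell x|$ never decreases. In both cases Problem II is unsolvable.

*Sufficiency.* Let $\phi_t$ be the flow of $F$. Put $H=\ker c$ and $V=\langle A\mid B\rangle$. The linearization has reset rank $\dim B\ge2$.

*Step 1: contraction for the linearization.* Choose $v\in V$ with $cv=1$, and let $P$ be the orthogonal projection onto $V^\perp$. Put
$$Y_\Theta x=Pe^{A\Theta}x-(cPe^{A\Theta}x)v\in(e^{A\Theta}x+V)\cap H.$$
Stabilizability gives $\|Y_\Theta\|\to0$ as $\Theta\to\infty$. Fix $\tau_*>0$ and $b_*\in B$ with $ce^{A\tau_*}b_*=1$. The map
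$$\Pi z=e^{A\tau_*}\big(z-(ce^{A\tau_*}z)b_*\big)$$
describes a reset followed by a flow that ends in $H$.

Choose a regular schedule as in Theorem 2, with $\Theta$ so large that $\|\Pi Y_\Theta\|\le1/4$. Steer each $x\in H$ to $Y_\Theta x$ by resets linear in $x$, and then apply $\Pi$, merging the two simultaneous resets. This yields durations $\tau_0,\dots,\tau_{N-1}>0$ and linear maps $G_i:H\to B$ such that, for $\bar x_0\in H$,
$$\bar x_{i+1}=e^{A\tau_i}(\bar x_i+G_i\bar x_0)\in H,\qquad|\bar x_N|\le|\bar x_0|/4.$$
For each $i$ there is $b_i\in B$ with $ce^{A\tau_i}b_i=1$.

*Step 2: contraction on the guard.* The implicit function theorem gives smooth functions $s_i$ near $0$ with
$$h\big(\phi_{\tau_i}(y+s_i(y)b_i)\big)=0,\qquad s_i(y)=-ce^{A\tau_i}y+O(|y|^2).$$
Let $x_0$ be small with $h(x_0)=0$. Its orthogonal projection $\bar x_0$ onto $H$ satisfies $x_0=\bar x_0+O(|x_0|^2)$. Define
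$$y_i=x_i+G_i\bar x_0,\qquad x_{i+1}=\phi_{\tau_i}\big(y_i+s_i(y_i)b_i\big).$$
Each $x_i$ is on the guard. By induction, $x_i=\bar x_i+O(|x_0|^2)$ and $s_i(y_i)=O(|x_0|^2)$. So every sufficiently small guard state $x_0$ can be steered to a guard state of norm at most $|x_0|/2$, within a ball of radius $C|x_0|$ for a constant $C\ge1$.

*Step 3: states off the guard.* We claim that for $x\ne0$, either $y(t)=ce^{At}x$ takes both signs on $[0,\infty)$, or $e^{At}x\to0$.

Suppose, say, that $y\ge0$. By observability $y\not\equiv0$, so its Laplace transform $c(s\,\mathrm{Id}-A)^{-1}x$ has a pole. The abscissa of convergence is therefore finite, and it is at least the real part of every pole. Landau's theorem [17, Ch. II, §5] says that a finite abscissa of convergence of the transform of a nonnegative function is a singular point. It is thus a real eigenvalue of $A$, and so it is negative. Hence $y$ and all its derivatives tend to $0$. Observability gives $e^{At}x\to0$.

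By compactness of the unit sphere, there are $t_0,\delta>0$ such that each unit vector $x$ satisfies one of the following on $[0,t_0]$:

- $ce^{At}x$ takes a value above $\delta$ and a value below $-\delta$;
- $|e^{At}x|<1/4$ at some time.

Uniformly on this interval, $\phi_t(x)=e^{At}x+O(|x|^2)$ and $h(\phi_t(x))=ce^{At}x+O(|x|^2)$. So the free trajectory of any sufficiently small $x$ meets the guard or halves its norm by time $t_0$. After enlarging $C$, it stays within radius $C|x|$ until then.

*Step 4: a memoryless reset map.* The map $(h,L_Fh,\dots,L_F^{n-1}h)$ of Lie derivatives has an invertible derivative at $0$. Shrink $\mathcal S$ so that it vanishes in $\mathcal S$ only at $0$. By analyticity, a nonzero flow segment in $\mathcal S$ then meets the guard finitely often on each compact time interval.

Let $\mathtt{Init}^r$ be a ball of radius $\varepsilon$. Take $\varepsilon$ so small that Steps 2 and 3 apply up to radius $C\varepsilon$ and that the ball of radius $C^2\varepsilon$ lies in $\mathcal S$. From $x\in\mathtt{Init}^r$, repeat Step 3 until the guard is met, if it ever is, and then repeat Step 2. Use the zero reset at all unplanned guard visits. This trajectory stays in $\mathcal S$ and enters any given $\mathtt{TR}$ after finitely many jumps.

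For a guard state $x\notin\mathtt{TR}$, let $\mu(x)$ be the least number of jumps, counting all guard visits, with which $\mathtt{TR}$ can be reached inside $\mathcal S$. If $\mu(x)$ is finite, define the reset at $x$ as the first reset of a trajectory that attains it. Elsewhere use the zero reset. A trajectory from $\mathtt{Init}^r$ either reaches $\mathtt{TR}$ without a jump or first jumps at a state with finite $\mu$. From then on it stays in $\mathcal S$, and $\mu$ decreases at each visit until $\mathtt{TR}$ is reached. ∎

## G Proof of Theorem 4

Take an instance $(u_i,v_i)_{1\le i\le m}$ of Post's correspondence problem with nonempty words over $\{1,2\}$. It is undecidable whether some nonempty sequence of indices gives equal concatenations. Add a pair $(u_0,v_0)$ of empty words. Let $[u]$ be the value of $u$ in base three. This map is injective, and only the empty word has value $0$.

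*The automaton.* The state consists of a $2\times2$ matrix $X$ and three numbers $p,q,s$. Put
$$D=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad U(t)=e^{Dt}=\begin{pmatrix}1&0\\t&1\end{pmatrix}.$$
The flow is $\dot X=DX+XD^{\mathsf T}$, with $p,q,s$ constant. Thus $X(t)=U(t)X(0)U(t)^{\mathsf T}$. Every loop has the guard $X_{22}=0$ and allows any reset of the first column of $X$. The loops are $e_0,\dots,e_m$ and $d$, with updates
$$e_i:\quad X\mapsto-U(1)X^{\mathsf T}U(1)^{\mathsf T},\qquad p\mapsto\frac{p-[u_i]X_{12}}{3^{|u_i|}},\qquad q\mapsto\frac{q-[v_i]X_{12}}{3^{|v_i|}},$$
$$d:\quad X\mapsto-\tfrac12U(1)X^{\mathsf T}U(-1)^{\mathsf T},\qquad s\mapsto s+X_{12}.$$
Other variables are unchanged. The updates are block triangular with invertible blocks.

*One step.* Let $a=X_{12}$ at a jump. The reset does not affect $a$. Suppose that it sets the first column to $(\xi_1,\xi_2)$. After a time $\tau\ge0$ the matrix is
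$$\kappa\,U(t_1)\begin{pmatrix}\xi_1&\xi_2\\a&0\end{pmatrix}U(t_2)^{\mathsf T},$$
where $(\kappa,t_1,t_2)=(-1,\tau+1,\tau+1)$ for $e_i$, and $(\kappa,t_1,t_2)=(-\frac12,\tau+1,\tau-1)$ for $d$. Its second column has entries
$$a'=\kappa(\xi_1t_2+\xi_2),\qquad X_{22}=t_1a'+\kappa t_2a.$$
The guard can therefore be met at any time $\tau$, and meeting it forces
$$a'=a\ \text{ after }e_i,\qquad a'=\frac{\tau-1}{2(\tau+1)}\,a\ \text{ after }d.\tag{7}$$
After $d$ we always have $|a'|\le|a|/2$, and $\tau=1$ gives $a'=0$.

*The rank.* The forward functions are $\kappa t_1(\xi_1t_2+\xi_2)$. Inverting the displayed product at a matrix with first column $(\eta_1,\eta_2)$ and second column zero gives the backward functions $\kappa^{-1}t_2(t_1\eta_1-\eta_2)$. Both spaces have dimension two, so $r=2$.

*The reduction.* At the edge $e_0$ take
$$\mathtt{Init}=\{X_{22}=0,\ X_{12}=1,\ s=-1,\ p=q\ge1\}.$$
A run can end at $0$ exactly when $a=p=q=s=0$ at its last jump.

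Consider such a run. Let $a_1,\dots,a_j$ be the values of $a$ when the update of $d$ is applied. Since $s$ must change, $j\ge1$, and $a_1=1$ by (7). The final value of $s$ is $a_2+\dots+a_j$, where $|a_{i+1}|\le|a_i|/2$. If $j\ge2$, this finite sum vanishes only when $a_2=0$. If $j=1$, the value of $a$ after $d$ is its final value $0$.

In both cases $a=0$ at all jumps after the first use of $d$. From then on $p$ and $q$ are only multiplied by nonzero constants, so they already vanish at that first use. If the preceding edges are $e_{i_1},\dots,e_{i_l}$, the initial values must be
$$p=[u_{i_l}\cdots u_{i_1}],\qquad q=[v_{i_l}\cdots v_{i_1}].$$
As $p=q\ge1$, these words are equal and nonempty. Deleting the indices $0$ gives a solution of the instance.

Conversely, given a solution, start with $p=q$ equal to the value of its word. Take $e_0$, then the edges of the solution in reverse order, then $d$ with $\tau=1$. Clear the first column at the next jump. This run ends at $0$. ∎

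## H Proof of Theorem 5

*Part 1.* Let $g(t)=ce^{At}b$. We may assume that $g(0)\ne0$. Put
$$\hat A=-\begin{pmatrix}A&\mathrm{Id}\\0&A\end{pmatrix},\qquad\hat b=\begin{pmatrix}0\\b\end{pmatrix},\qquad\hat c=(c,\ 0).$$
Then $e^{-\hat At}\hat b=(te^{At}b,\ e^{At}b)$ and $\hat ce^{-\hat At}\hat b=tg(t)$. The automaton $(\hat A,\hat c,\mathbb R\hat b)$ has rank one, and its resets preserve the guard $H$.

Suppose that $g$ has no positive zero. If $x_{i+1}=\lambda\hat b$ on a run, then $z_i\in H$ gives $\lambda\tau_ig(\tau_i)=0$. So $\lambda=0$ or $\tau_i=0$, and $x_i\in\mathbb R\hat b$. Backward induction gives $\mathtt{Null}=\mathbb R\hat b$.

Suppose instead that $g(t)=0$ for some $t>0$. Then $\mathtt{Null}$ contains the line through $e^{-\hat At}\hat b$, whose first block is nonzero. Thus $g$ has a zero exactly when one of the polyhedra $H\cap\{x_j=1\}$, $1\le j\le n$, meets $\mathtt{Null}$.

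*Part 2.* Identify the plane with $\mathbb C$. For $\sigma>0$ and $0<\varphi<\pi$, take the flow $\dot z=(\sigma+i)z$, the guard $\operatorname{Im}z=0$, and $b=\cot\varphi+i$. These systems have the stated properties.

After the reset $1\mapsto1+ue^{i\varphi}$, the next guard visit occurs at the time $\tau\in(0,\pi]$ for which $\sin\tau+u\sin(\tau+\varphi)=0$. Every such time except $\pi-\varphi$ arises from some $u$. With $\psi(\theta)=e^{-\sigma\theta}\sin\theta$, the new modulus is
$$\frac{e^{\sigma\tau}\sin\varphi}{|\sin(\varphi+\tau)|}=\frac{\psi(\varphi)}{|\psi(\varphi+\tau)|}.$$
If this is less than one for some $\tau$, the corresponding linear reset map solves Problem II. Otherwise the moduli at guard visits never decrease. A trajectory from a guard state $z$ then keeps modulus at least $|z|\sin\varphi$, and Problem II is unsolvable.

Let $\alpha=\operatorname{arccot}\sigma$. The function $\psi$ increases on $(0,\alpha)$ and decreases on $(\alpha,\pi)$, and $\psi(\theta+\pi)=-e^{-\sigma\pi}\psi(\theta)$. It follows that Problem II is unsolvable exactly when $\alpha\le\varphi\le\beta$, where $\beta\in(\alpha,\pi)$ solves $\psi(\beta)=e^{-\sigma\pi}\psi(\alpha)$. With $\gamma=\pi+\alpha-\beta>0$, this equation reads
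$$e^{\sigma\gamma}=\sin\alpha/\sin\beta.\tag{8}$$

If the solvable systems formed a semi-algebraic set, $\cot\beta$ would be an analytic algebraic function of $\sigma$ on some interval. Then $\sin\gamma$, $\gamma'$ and the right side of (8) would be algebraic there. The logarithmic derivative of (8) shows that $\gamma+\sigma\gamma'$ would be algebraic, and hence so would $\gamma$.

The sine function is not algebraic on any interval, so $\gamma$ would have to be constant. Then (8) would make $\sigma\mapsto e^{\gamma\sigma}$ algebraic with $\gamma>0$, which is impossible. ∎
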